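\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[left=25mm, right=25mm, top=30mm, bottom=30mm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prob}[theo]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\MC}{\textsc{MinCount}}
\newenvironment{algo}{\par\medskip\noindent\textbf{Algorithm.}\\ \ttfamily}{\par\medskip}

\title{Estimating the cardinality from $M$ stored hashed values:\\ one pass versus merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \MC{} algorithm keeps $M$ of the hashed values of a data set, and estimates the number $\theta$ of distinct elements with a quadratic error of about $\theta^2/M$. Chassaing and Gerin proved that this is optimal for the order statistics that it keeps. We let the algorithm choose which $M$ values to keep, still with an ideal hash function, and obtain two answers.

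First, in one pass and with no other memory, the error can be lowered to $\Oh(\theta^2/(M\log\theta))$ for all $M\geq2$ and $\theta\geq M^2$. This order is optimal for large $\theta$.

Second, at most a constant factor can be gained if summaries of overlapping data sets have to be merged. With an unordered set of $M$ hashed values, $S$ further bits and an arbitrary merging rule, the worst-case error over $\theta\in[n/2,n]$ is $\Omega(\theta^2/(M+S))$, for every $n\geq1000(M+S)$. The proof uses hypercontractivity along a random tree of merges.
\end{abstract}

\section{Introduction}

Consider a sequence of words, taken from a countably infinite set, and denote by $\theta$ the number of distinct ones. We are given an ideal hash function $h$: distinct words receive independent values, uniform on $[0,1]$. The simplest version of Giroire's algorithm \MC{} \cite{Gi} (see also \cite{BJKST}) reads as follows.
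\begin{algo}
Start with the empty set $B$\\
For each word $y$\\
\hspace*{5mm}Add $h(y)$ to $B$\\
\hspace*{5mm}If $B$ has $M+1$ elements, discard the largest\\
next word\\
Return $(M-1)/\max B$ if $B$ is full, and its size otherwise
\end{algo}
For $\theta\geq M\geq3$, the result is unbiased, with variance $\theta(\theta-M+1)/(M-2)$ \cite{Beyer}. Chassaing and Gerin \cite{CG} showed that no unbiased estimator does better with these values. They also showed that the asymptotic bound $\theta^2/(M-2)$ is unchanged when the $M$ order statistics are shared among several sub-intervals of $[0,1]$. Their theorems settle the last line of the algorithm. We are interested in the line that decides what is discarded.

\begin{prob}\label{Prob}
How small can the quadratic error $\E[(\hat\theta-\theta)^2]$ be, for large $\theta$, if the algorithm may keep any $M$ of the hashed values, selected by any rule?
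\end{prob}

\subsection{Bits and hashed values}

When memory is counted in bits, the order of the error is known. A relative accuracy $\eps$ requires $\Omega(\eps^{-2})$ bits, by the bound of Indyk and Woodruff \cite{IW,Wo}, and $\Oh(\eps^{-2})$ bits suffice, up to an additive logarithmic term \cite{KNW}. Sharp constants have been found for a class of sketches called linearizable \cite{PW,PWY,JWY}.

Chassaing and Gerin read their $\theta^2/M$ as a statistical form of the Indyk--Woodruff bound. This amounts to counting a stored value as a constant number of bits. However, there are $\binom\theta M$ ways to keep $M$ values, so for large $\theta$ the Indyk--Woodruff argument only excludes errors below the order $\theta^2/(M\log\theta)$.

As far as we know, all earlier algorithms that rely on stored hashed values stay at the upper end of this gap. Lumbroso \cite{Lu} gives a full analysis of one with error about $\theta^2/(M-2)$. The best is the martingale estimator of Cohen \cite{Co} and Ting \cite{Ti}, which reaches about $\theta^2/(2M)$ with one additional counter. It gives up a useful property of \MC: the summaries of two data sets can be \emph{merged} into a summary of their union \cite{ACHPWY}.

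Merging is often free. Feldman \emph{et al.}\ \cite{FMSSS} proved that a one-pass algorithm whose output does not depend on the order of the data can be made mergeable, with summaries of comparable length. They also constructed problems for which merging is expensive, and principal component analysis gives another example \cite{PX}. We shall see that the answer to Problem~\ref{Prob} depends on whether merging is required.

\subsection{Algorithms that select hashed values}

\begin{defi}
Let $M\geq1$ and $S\geq0$ be integers. A \emph{summary} is a pair $(B,\sigma)$, in which $B$ is a set of at most $M$ hashed values and $\sigma\in\{0,1\}^S$.
\begin{enumerate}
\item A \emph{one-pass $(M,S)$-algorithm} reads a sequence of words, starting with $B=\emptyset$. On reading $y$, it computes from $(B,\sigma,h(y))$ a new summary $(B',\sigma')$ with $B'\subseteq B\cup\{h(y)\}$.
\item The input of a \emph{mergeable $(M,S)$-algorithm} is a finite binary tree, with a sequence of words (possibly empty) at each leaf. A word may occur at several leaves. Each leaf computes a summary from its hashed sequence, with $B$ taken among these hashed values. Each inner node computes, from the summaries $(B_1,\sigma_1)$ and $(B_2,\sigma_2)$ of its children, a summary with $B\subseteq B_1\cup B_2$.
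\end{enumerate}
In both cases the estimate $\hat\theta$ is a function of the last summary, and $\theta$ is the number of distinct words in the input.
\end{defi}

All these maps are measurable and otherwise arbitrary. In particular, merging need not be associative, commutative or idempotent, and $\hat\theta$ may be biased. The input is fixed before $h$ is drawn. \MC{} is an $(M,0)$-algorithm of both kinds. Note that $B$ is a set, or equivalently a sorted array. An array whose order carries information is covered by adding $\lceil\log_2M!\rceil$ to $S$.

We shall prove that, for $S=0$, $M\geq3$ and large $n\geq M^2$, the best worst-case error over the inputs with $\theta\in[n/2,n]$ is, up to absolute constants,
\[
\frac{\theta^2}{M\log\theta}\quad\text{in one pass,}\qquad\qquad
\frac{\theta^2}{M}\quad\text{under merging.}
\]
\begin{center}
\begin{minipage}{115mm}\it
A stored hashed value is worth about $\log\theta$ bits to an algorithm that reads a stream, and a bounded number of bits to an algorithm that merges.
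\end{minipage}
\end{center}
The constants are large and we have not optimized them. The one-pass algorithm is meant to locate the limit in Problem~\ref{Prob}. It does not improve on known sketches when memory is counted in bits.

\medskip
\noindent\textbf{Structure of the paper.} Section~\ref{Sec:One} gives the one-pass algorithm, which works as soon as $M=2$, and the matching lower bound. Section~\ref{Sec:Merge} contains our main result, the lower bound for mergeable algorithms. In the last section we show that a single stored value, never erased except by replacement, does not yield a consistent estimator. Logarithms are natural unless a base is shown, the mutual information $I(\cdot\,;\cdot)$ is in nats, and $C,c$ are positive absolute constants that may change from line to line.

\section{The best estimation in one pass}\label{Sec:One}

\subsection{The algorithm}

An $(M,0)$-algorithm cannot write anything, but it can wait for a hashed value that spells out what it would like to write. For a message of $c\log\theta$ bits the wait is much shorter than $\theta$. We use this to maintain a sketch that seldom changes, and whose size grows with $\log\theta$. The sketch itself is assembled from known parts: the levels and the stochastic averaging of \cite{FM}, the linear counting of \cite{WVT}, and the removal of low levels when space runs out, as in \cite{BJKST,KNW,JWY}.

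For $j\geq2$ set $K_j=\lceil j/100\rceil$. A \emph{cell of level $j$} is a pair $(j,a)$ with $1\leq a\leq K_j$. For a finite set $O$ of cells, let
\[
w_j(O)=\sum_{(k,a)\in O,\ k\geq j}\sqrt{k-j+1}.
\]
A \emph{table of base $j$} is a pair $(j,O)$, in which $O$ is a set of cells of level at least $j$ such that $w_j(O)\leq K_j/2$. The insertion of a cell $x$ in the table $t=(j,O)$ gives the table $t\oplus x=(j',O')$. Here $j'$ is the least integer $j'\geq j$ such that $w_{j'}(O\cup\{x\})\leq K_{j'}/2$, and $O'$ consists of the cells of $O\cup\{x\}$ of level at least $j'$. Clearly $(t\oplus x)\oplus x=t\oplus x$.

The weight $w_j(O)$ is nondecreasing in $O$ and nonincreasing in $j$. Thus, if the cells of a set $O$ are inserted in $(2,\emptyset)$, in any order and with any repetitions, the resulting table has base at most $j$ if and only if $w_j(O)\leq K_j/2$. It contains exactly the cells of $O$ whose level is at least its base.

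Since $K_{j+r-1}\leq rK_j$ and $\sum_{r\geq1}re^{-\sqrt r}<13$, the number of tables of base $j$ is at most
\[
\sum_O e^{K_j/2-w_j(O)}=e^{K_j/2}\prod_{r\geq1}\bigl(1+e^{-\sqrt r}\bigr)^{K_{j+r-1}}\leq e^{14K_j},
\]
in which $O$ runs over the finite sets of cells of level at least $j$. Moreover $\sum_{j\geq2}K_j2^{-j}<1$, and $\sum_je^{14K_j}2^{-j/4}<\infty$ because $0.14<(\log2)/4$.

Let $m=\lfloor M/2\rfloor$, and cut $[0,1]$ into $m$ equal sub-intervals. By the previous bounds, there is an absolute constant $\kappa>0$ such that each sub-interval can be partitioned into
\begin{itemize}
\item one piece of length $2^{-j}/m$ for each cell of level $j$,
\item one piece of length $\kappa2^{-j/4}/m$ for each table of base $j$.
\end{itemize}
We say that a hashed value \emph{codes} the cell or the table in whose piece it falls.

In the $i$-th sub-interval, the algorithm stores at most one value that codes a table $t_i$, and at most one value that codes a cell $x_i$. If the first is missing, $t_i$ stands for $(2,\emptyset)$. We set $u_i=t_i\oplus x_i$, or $u_i=t_i$ if the second is missing. The sub-interval is \emph{idle} if $u_i=t_i$, and \emph{waiting} otherwise. Finally, let $\phi_j(x)=1-(1-2^{-j}/m)^x$.

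\begin{algo}
For each word $y$\\
\hspace*{5mm}Let $i$ be the sub-interval that contains $h(y)$\\
\hspace*{5mm}If $h(y)$ codes a cell and $i$ is idle, store it in place of $x_i$\\
\hspace*{5mm}If $h(y)$ codes the table $u_i$, store it in place of $t_i$\\
next word\\
Let $J$ be the largest base among $u_1,\dots,u_m$\\
Let $Z$ be the total number of cells of level $J$ in these tables\\
Return $\hat\theta=\phi_J^{-1}\bigl(Z/(mK_J)\bigr)$
\end{algo}

The role of a stored value can be read from the value itself, so this is a one-pass $(M,0)$-algorithm. Call a cell \emph{recorded} in sub-interval $i$ if it was read there at an idle moment. At all times, $u_i$ is the table obtained by inserting the recorded cells in $(2,\emptyset)$. In particular $Z\leq mK_J/2$, and therefore
\begin{equation}\label{Eq:Range}
0\leq\hat\theta\leq m2^J.
\end{equation}

Two things can go wrong: cells are missed during the waits, and $J$ may be too large. Let $\Lambda_j$ be the number of pairs $(i,x)$ such that the final $u_i$ has base at most $j$, and $x$ is a cell of level $j$ that is coded by some word of the input in sub-interval $i$, but is not recorded there.

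\begin{prop}\label{Prop:Loss}
There is an absolute constant $C_0\geq1$ such that, for every input and every $j\geq2$,
\begin{enumerate}
\item $\E[\Lambda_j^2]\leq CmK_j$ if $2^j\geq m$;
\item $\P(J>j)\leq m2^{-5j}$ if $2^j\geq C_0\theta/m$.
\end{enumerate}
\end{prop}

We prove this in Section~\ref{Sec:ProofLoss}, and first draw the consequence.

\begin{theo}\label{Th:Upper}
For $M\geq2$, and for every sequence with $\theta\geq M^2$ distinct words, the above algorithm satisfies
\[
\E[(\hat\theta-\theta)^2]\leq C\,\frac{\theta^2}{M\log\theta}.
\]
\end{theo}

\begin{proof}
Set $j_0=\lfloor\log_2(\theta/m)\rfloor$. Since $\theta\geq4m^2$, we have $j_0\geq2$ and $2^{j_0}\geq\sqrt\theta\geq m$. Let $Z_j$ be the number of pieces, among the $mK_j$ that belong to cells of level $j$, that contain a hashed value of the input. It is a sum of negatively correlated indicators, so $\E[Z_j]=mK_j\phi_j(\theta)$ and $\Var(Z_j)\leq mK_j$. Set
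\[
\Delta_j=\left|\frac{Z_j-\Lambda_j}{mK_j}-\phi_j(\theta)\right|.
\]
By Proposition~\ref{Prop:Loss}, $\E[\Delta_j^2]\leq C/(mK_j)\leq C/(M\log\theta)$ for all $j\geq j_0$. On the event $\{J\leq j\}$, the difference $Z_j-\Lambda_j$ is the number of cells of level $j$ in the final tables, and is at most $mK_j/2$.

Suppose that $J\leq j_0$. Since $\phi_{j_0}(\theta)\geq1-1/e$, we have $\Delta_{j_0}\geq1/8$. With \eqref{Eq:Range}, this gives $|\hat\theta-\theta|\leq\theta\leq8\theta\Delta_{j_0}$.

Suppose that $J=j>j_0$. Both $\theta$ and $\hat\theta$ lie in $[0,m2^j]$, and $\phi_j'\geq1/(4m2^j)$ on this interval. Hence $|\hat\theta-\theta|\leq m2^j\min(1,4\Delta_j)$.

Let $j_1$ be the least integer such that $2^{j_1}\geq C_0\theta/m$. We obtain
\[
\E[(\hat\theta-\theta)^2]\leq C\theta^2\sum_{j=j_0}^{j_1}\E[\Delta_j^2]+\sum_{j>j_1}(m2^j)^2\,m2^{-5(j-1)}.
\]
The first sum has a bounded number of terms, and the second is at most $Cm^38^{-j_1}\leq C$.
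\end{proof}

\subsection{The matching lower bound}\label{Sec:Lower}

The next proposition is a version of the Indyk--Woodruff argument \cite{IW,Wo} for the quadratic error. We write $[N]=\{1,\dots,N\}$ and identify subsets of $[N]$ with their indicator vectors. The set $D$ will only be needed in Section~\ref{Sec:Merge}.

\begin{prop}\label{Prop:IW}
Let $A,A'$ be uniform random subsets of $[N]$. Let $D$ be a random subset, independent of $A$, with $\E|D|\leq N/2$, and let $\omega$ be a random variable with finitely many values. Assume that $A'$ is independent of $(A,D,\omega)$ and that $I(A;\omega\mid D)\leq N/8$. Then $Y=|A\cup A'\cup D|$ satisfies, for every function $g$,
\[
\E\bigl[(g(\omega,D,A')-Y)^2\bigr]\geq N/64.
\]
\end{prop}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $(A_x)_{x\notin D}$ given $(\omega,D)$, and let $v=(1-A'_x)_{x\notin D}$. The variance of $Y$ given $(\omega,D,A')$ is $v^{\mathsf T}\Sigma v$. Its average over $A'$ is $\frac14\mathrm{tr}\,\Sigma+\frac14\mathbf 1^{\mathsf T}\Sigma\mathbf 1\geq\frac14\mathrm{tr}\,\Sigma$.

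Set $\beta_x=\E[A_x\mid\omega,D]-\frac12$. Pinsker's inequality and the independence of the $A_x$ give
\[
2\sum_x\E[\beta_x^2]\leq\sum_xI(A_x;\omega\mid D)\leq I(A;\omega\mid D)\leq N/8.
\]
Thus $\E[\mathrm{tr}\,\Sigma]=\E\sum_{x\notin D}(\frac14-\beta_x^2)\geq N/8-N/16$.
\end{proof}

Given $n\geq2N$, we fix $N$ disjoint \emph{blocks} of $\ell=\lfloor n/(2N)\rfloor\geq n/(4N)$ words, and a set $W_0$ of $\lceil n/2\rceil$ other words. For $V\subseteq[N]$, let $W(V)$ be the union of the blocks with index in $V$, listed in a fixed order. An input whose set of words is $W_0\cup W(A\cup A'\cup D)$ has $\theta=\lceil n/2\rceil+\ell Y\in[n/2,n]$. If $\hat\theta$ is a function of $(\omega,D,A')$, Proposition~\ref{Prop:IW} yields
\begin{equation}\label{Eq:Blocks}
\E[(\hat\theta-\theta)^2]\geq\frac{\ell^2N}{64}\geq\frac{n^2}{1024N}.
\end{equation}

\begin{theo}\label{Th:LowerOne}
For every one-pass $(M,S)$-algorithm and every integer $n\geq1000(M+S)$, there is an input with $\theta\in[n/2,n]$ such that
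\[
\E[(\hat\theta-\theta)^2]\geq c\,\frac{\theta^2}{M\log(\theta/M)+S}.
\]
\end{theo}

\begin{proof}
Take $N=\lceil8(M\log(en/M)+S)\rceil$, which is at most $n/2$, and $D=\emptyset$. The input is $W(A)$, followed by $W(A')$ and $W_0$. Let $\omega$ be the summary after $W(A)$. For fixed $h$, it takes at most $2^S(en/M)^M$ values, so $I(A;\omega)\leq N/8$ and \eqref{Eq:Blocks} holds. We average over $h$, and then choose the worst pair $(A,A')$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Loss}}\label{Sec:ProofLoss}

For the first claim, we condition on the sub-interval in which each word falls. The $m$ sub-intervals then evolve independently. Fix one of them, $i$, and call \emph{arrival} the first occurrence of one of its words. Given the past, an arrival codes a prescribed cell of level $j$ with probability $2^{-j}$, and a prescribed table of base at most $j$ with probability at least $\kappa2^{-j/4}$. An arrival is \emph{critical} if, just before it, $i$ is waiting and $u_i$ has base at most $j$. Let $\nu$ be the number of critical arrivals.

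Every wait begins with a change of $u_i$, and $u_i$ is constant during the wait. The base of $u_i$ never decreases, and as long as it equals $k$ the set of cells can only grow. Thus $u_i$ takes at most $K_k/2+1$ values of base $k$. Whatever the repetitions in the input, there are at most $j^2$ waits with base at most $j$. Each critical arrival ends one of them with conditional probability at least $\kappa2^{-j/4}$, so
\[
\kappa2^{-j/4}\,\E[\nu]\leq j^2.
\]
If $(i,x)$ is counted in $\Lambda_j$, then the first arrival that coded $x$ was critical. The contribution $\Lambda_{j,i}$ of $i$ to $\Lambda_j$ therefore satisfies
\[
\E[\Lambda_{j,i}]\leq K_j2^{-j}\,\E[\nu]\leq K_j\delta_j,\qquad\delta_j=j^22^{-3j/4}/\kappa.
\]
Since $\Lambda_{j,i}\leq K_j$ and $m\leq2^j$, independence gives
\[
\E[\Lambda_j^2]\leq m^2K_j^2\delta_j^2+mK_j^2\delta_j\leq mK_j\cdot K_j(2^j\delta_j^2+\delta_j)\leq CmK_j.
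\]

For the second claim, we remove the conditioning and again fix $i$. Give a word the weight $\eta=\sqrt r$ if it codes a cell of level $j+r-1$ in sub-interval $i$, for some $r\geq1$, and the weight $0$ otherwise. If $u_i$ has base larger than $j$, the sum of the $\theta$ independent weights exceeds $K_j/2$. With $C_0=\sum_{r\geq1}r2^{1-r}e^{702\sqrt r}<\infty$, we have
\[
\E[e^{702\eta}]\leq1+C_0K_j2^{-j}/m\leq e^{K_j/\theta}.
\]
By Markov's inequality, $u_i$ has base larger than $j$ with probability at most $e^{K_j-351K_j}\leq e^{-3.5j}\leq2^{-5j}$. We sum over $i$. \qed

\section{Optimality of \MC{} under merging}\label{Sec:Merge}

A mergeable algorithm cannot wait for a convenient value, since it sees only $2M$ candidates at each merge. This remark is not yet a lower bound. A leaf can choose values that carry many bits, and a value that reaches the root has been selected again at every node on its way. We need a tree on which all this information decays faster than it accumulates. We keep the notation of Section~\ref{Sec:Lower}.

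\begin{prop}\label{Prop:Tree}
For all $n\geq2N$, there exist a uniform subset $A$ of $[N]$, an independent subset $D$ with $\E|D|\leq N/2$, and a random input tree whose set of words lies between $W(A)$ and $W(A\cup D)$, with the following property. For every mergeable $(M,S)$-algorithm and every fixed $h$, the summary $\omega$ at the root satisfies
\[
I(A;\omega\mid D)\leq51M+S.
\]
\end{prop}

The bound depends neither on $N$ nor on $n$. Before proving it, we deduce the main result.

\begin{theo}[Optimality of \MC, up to a constant]\label{Th:Merge}
For every mergeable $(M,S)$-algorithm and every integer $n\geq1000(M+S)$, there is an input with $\theta\in[n/2,n]$ such that
\[
\E[(\hat\theta-\theta)^2]\geq10^{-6}\,\frac{\theta^2}{M+S}.
\]
\end{theo}

\begin{proof}
Take $N=8(51M+S)\leq n/2$. Merge the root of the tree of Proposition~\ref{Prop:Tree} with one more leaf, which carries $W(A'\cup D)$ and $W_0$, for an independent uniform $A'$. For fixed $h$, the estimate is a function of $(\omega,D,A')$, so \eqref{Eq:Blocks} holds, and $1024N\leq10^6(M+S)$. The law of the input does not depend on $h$. We average over $h$ and choose the worst input.
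\end{proof}

\begin{rem}
The error is not due to rare events. In Proposition~\ref{Prop:IW}, let $g^*,Y^*$ be the projections of $g,Y$ on the interval $\E[Y\mid D]\pm4\sqrt N$. Hoeffding's inequality gives $\|Y-Y^*\|_2\leq e^{-16}\sqrt N$, so the proposition, applied to $g^*$, gives $\|g^*-Y^*\|_2\geq\sqrt N/10$. Since $|g^*-Y^*|\leq\min(|g-Y|,8\sqrt N)$, we get $\P(|g-Y|>\sqrt N/20)>10^{-4}$. Thus, on some input with $\theta\in[n/2,n]$, the relative error exceeds $c/\sqrt{M+S}$ with probability more than $10^{-4}$.
\end{rem}

\subsection{A hypercontractive inequality}

A random subset of $[N]$ has \emph{density} $p$ if it contains each point independently with probability $p$. The next lemma says that a very sparse set $U$ is well hidden by a random sample of a set $D$, from any function that is not told $D$. The link between such inequalities and the loss of information goes back to Ahlswede and G\'acs \cite{AG}. The proof follows the usual one for Bonami's lemma \cite[Chapters 9--10]{OD}.

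\begin{lem}\label{Lem:Hyper}
Let $0<\gamma\leq1/4$, $q=\gamma/16$ and $r\leq\gamma q^2$. Let $U,D,G$ be independent subsets of $[N]$ with densities $r,\gamma,q$, and let $V=U\cup(D\cap G)$. For every function $f$,
\[
\bigl\|\E[f(V)\mid U,D]\bigr\|_2\leq\|f(V)\|_{4/3}\leq\|f(V)\|_1^{1/2}\,\|f(V)\|_2^{1/2}.
\]
\end{lem}

\begin{proof}
The second inequality is H\"older's. The first is equivalent to
\[
\E[\varphi(U,D)f(V)]\leq\|\varphi\|_2\|f\|_{4/3}\qquad\text{for all }\varphi,f.
\]
This follows by induction from the case $N=1$. Indeed, we may condition on the last coordinate and apply the inequality to the other $N-1$. The two conditional norms are functions of $(U_N,D_N)$ and of $V_N$ respectively, and we apply the case $N=1$ to them.

Let $N=1$. By H\"older's inequality, it is enough to show that $\|\E[\varphi\mid V]\|_4\leq\|\varphi\|_2$. The probability $p=\P(V=1)$ satisfies $16q^2=\gamma q\leq p\leq1/2$. Set $\chi=(V-p)/\sqrt{p(1-p)}$, so that $\E[\chi^4]\leq1/p\leq1/(16q^2)$. We have $\E[\varphi\mid V]=\alpha+\beta\chi$, with $\alpha=\E[\varphi]$ and $\beta=\mathrm{Cov}(\varphi,\E[\chi\mid U,D])$. Since
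\[
\E\bigl[\E[V\mid U,D]^2\bigr]\leq r+\gamma q^2\leq2qp,
\]
the variance of $\E[\chi\mid U,D]$ is at most $(2q-p)/(1-p)\leq2q$. Hence $\beta^2\leq2qv$, with $v=\Var(\varphi)$. Using $4\alpha\beta^3\chi^3\leq2\alpha^2\beta^2\chi^2+2\beta^4\chi^4$, we find
\[
\E[(\alpha+\beta\chi)^4]\leq\alpha^4+8\alpha^2\beta^2+3\beta^4\E[\chi^4]\leq\alpha^4+16q\alpha^2v+\tfrac34v^2\leq(\alpha^2+v)^2=\|\varphi\|_2^4.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Tree}}

\noindent\textbf{The tree.} Choose $L\geq1$ such that $n^{2^{-L}}\leq2$. For $1\leq d\leq L$, set
\[
\gamma_d=2^{-d-1},\qquad q_d=\gamma_d/16,\qquad T_d=\frac1{\gamma_dq_d^2}=2^{3d+11}.
\]
Starting from $p_0=1/2$, define $r_d$ and $p_d$ by
\[
(1-r_d)^{T_d}=1-p_{d-1},\qquad 1-p_d=(1-r_d)(1-\gamma_dq_d).
\]
By induction, $0<r_d\leq(\log2)/T_d\leq\gamma_dq_d^2$ and $0<p_d\leq1/2$. Let $D_1,\dots,D_L$ have densities $\gamma_1,\dots,\gamma_L$, and be independent of each other and of $A$. Set $\mathbf D=(D_1,\dots,D_L)$ and $D=\bigcup_dD_d$, so that $\E|D|\leq N/2$.

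We build a tree of depth $L$ whose nodes are labelled by subsets of $[N]$. The root has label $A$. A node of depth $d-1$ with label $V$ has $T_d$ children, labelled as follows, with fresh randomness at each node.
\begin{enumerate}
\item Draw independent sets $U_1,\dots,U_{T_d}$ of density $r_d$, conditioned on $\bigcup_iU_i=V$.
\item Draw independent sets $G_1,\dots,G_{T_d}$ of density $q_d$, and give the $i$-th child the label $U_i\cup(D_d\cap G_i)$.
\end{enumerate}
A leaf with label $V$ carries the words $W(V)$. The children of a node are merged from left to right, which turns the tree into a binary one. The union of the labels of the leaves lies between $A$ and $A\cup D$, as required. Observe that the noise added to a child is much larger than its share $U_i$, although all the noise in the tree stays inside $D$.

\medskip
\noindent\textbf{A generating function.} Only a small part of the summary of a deep node can reach the root, so we keep track of all its subsets. Fix $h$ and the algorithm. Below, $b$ runs over the subsets of $h(W([N]))$, a set of at most $n$ values. For a node of depth $d$, with stored set $B$, let
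\[
f_b^d(V)=\P(b\subseteq B\mid\text{the label is }V,\ \mathbf D).
\]
The construction below a node makes sense for any label, so $f_b^d$ is defined for all $V\subseteq[N]$. It depends on $\mathbf D$ only through $D_{d+1},\dots,D_L$. The norms of $f_b^d$ are always taken for $V$ of density $p_d$, with $\mathbf D$ fixed. For $z>0$ and every $V$, the sum $\sum_bz^{|b|}f_b^d(V)$ is an expectation of $(1+z)^{|B|}$. Thus
\begin{equation}\label{Eq:L1}
\sum_bz^{|b|}\|f_b^d\|_1\leq e^{zM}.
\end{equation}
We look for a similar bound on the $L^2$ norms. Set
\[
\Psi_d(z)=\E_{\mathbf D}\Bigl[\log\sum_bz^{|b|}\|f_b^d\|_2\Bigr].
\]
We claim that, for all $z>0$,
\begin{equation}\label{Eq:Claim}
\Psi_d(z)\leq a_dzM,\qquad\text{in which}\quad a_L=n,\quad a_{d-1}=T_d\sqrt{a_d}.
\end{equation}
At the leaves, $f_b^L\leq1$ gives $\Psi_L(z)\leq n\log(1+z)\leq nzM$.

\medskip
\noindent\textbf{From depth $d$ to depth $d-1$.} Write $T=T_d$, and let
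\[
g_b(U)=\E_G\bigl[f_b^d(U\cup(D_d\cap G))\bigr],
\]
with $G$ of density $q_d$. The norm of $g_b$ is taken for $U$ of density $r_d$.

If a node stores all the values of $b$, then $b$ can be written as a disjoint union $b_1\sqcup\dots\sqcup b_T$ of possibly empty sets, with $b_i$ stored by the $i$-th child. This is the only property of the merging rule that we use. Given $\mathbf D$ and $U_1,\dots,U_T$, the subtrees of the children are independent, so
\[
f_b^{d-1}(V)\leq\sum_{b_1\sqcup\dots\sqcup b_T=b}\E\Bigl[\prod_{i=1}^Tg_{b_i}(U_i)\Bigm|\bigcup_iU_i=V\Bigr].
\]
The union of $T$ independent sets of density $r_d$ has density $p_{d-1}$, and conditional expectation contracts $L^2$. Hence $\|f_b^{d-1}\|_2\leq\sum_{b_1\sqcup\dots\sqcup b_T=b}\prod_i\|g_{b_i}\|_2$, and
\begin{equation}\label{Eq:Product}
\sum_bz^{|b|}\|f_b^{d-1}\|_2\leq\Bigl(\sum_bz^{|b|}\|g_b\|_2\Bigr)^T.
\end{equation}
Since $f_b^d$ does not depend on $D_d$, Lemma~\ref{Lem:Hyper} gives
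\[
\E_{D_d}\|g_b\|_2\leq\bigl(\E_{D_d}\|g_b\|_2^2\bigr)^{1/2}\leq\|f_b^d\|_1^{1/2}\|f_b^d\|_2^{1/2}.
\]
We take the logarithm of \eqref{Eq:Product}, and only then average over $D_d$, by Jensen's inequality. In this order, it does not matter that all the children share the same set $D_d$. For any $\lambda>0$, the Cauchy--Schwarz inequality, \eqref{Eq:L1} and the induction hypothesis now give
\begin{align*}
\Psi_{d-1}(z)&\leq T\,\E\Bigl[\log\sum_bz^{|b|}\|f_b^d\|_1^{1/2}\|f_b^d\|_2^{1/2}\Bigr]\\
&\leq\frac T2\,\E\Bigl[\log\sum_b(\lambda z)^{|b|}\|f_b^d\|_1\Bigr]+\frac T2\,\Psi_d(z/\lambda)\\
&\leq\frac T2\Bigl(\lambda+\frac{a_d}\lambda\Bigr)zM.
\end{align*}
The choice $\lambda=\sqrt{a_d}$ proves \eqref{Eq:Claim}. The repeated square roots erase the dependence on $n$:
\[
\log_2a_0\leq2^{-L}\log_2n+\sum_{d\geq1}(3d+11)2^{1-d}\leq35.
\]

\medskip
\noindent\textbf{Back to the information.} Fix $\mathbf D$. For each possible summary $(b,\sigma)$ at the root, let $\pi_{b,\sigma}(A)$ be its probability given $A$. By two applications of Jensen's inequality, the mutual information of $A$ and $\omega$ is
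\[
\sum_{b,\sigma}\E_A\Bigl[\pi_{b,\sigma}\log\frac{\pi_{b,\sigma}}{\|\pi_{b,\sigma}\|_1}\Bigr]
\leq2\sum_{b,\sigma}\|\pi_{b,\sigma}\|_1\log\frac{\|\pi_{b,\sigma}\|_2}{\|\pi_{b,\sigma}\|_1}
\leq2\log\sum_{b,\sigma}\|\pi_{b,\sigma}\|_2.
\]
(The right-hand side is Sibson's information of order $2$ \cite{Si}.) Since $\sum_\sigma\pi_{b,\sigma}\leq f_b^0$, the Cauchy--Schwarz inequality gives $\sum_\sigma\|\pi_{b,\sigma}\|_2\leq2^{S/2}\|f_b^0\|_2$. Only sets with $|b|\leq M$ occur, and they satisfy $1\leq z^{|b|-M}$ for $z=2^{-35}$. Averaging over $\mathbf D$, we get
\[
I(A;\omega\mid\mathbf D)\leq S\log2+2M\log(1/z)+2\Psi_0(z)\leq S+2M(35\log2+1)\leq S+51M.
\]
Finally, $A$ is independent of $\mathbf D$, so
\[
I(A;\omega\mid D)=I(A;\omega,D)\leq I(A;\omega,\mathbf D)=I(A;\omega\mid\mathbf D).
\]
This ends the proof of Proposition~\ref{Prop:Tree}. \qed

\section{The case $M=1$}

By Theorem~\ref{Th:Upper}, two stored values are enough for $\hat\theta/\theta$ to converge to $1$ in $L^2$, whereas \MC{} with $M=2$ has infinite variance. One value holds the table, and the other holds the pending change. We now show that the second value is needed, for algorithms that (like ours) erase a value only by overwriting it.

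\begin{theo}
Consider a one-pass $(1,0)$-algorithm that never discards its stored value except to replace it with the value just read. For all large $n$, there is an input with $\theta\in[n/2,4n]$ such that
\[
\P(|\hat\theta-\theta|>\theta/10)\geq1/10.
\]
\end{theo}

\begin{proof}
Suppose that there is no such input. A \emph{batch} is a Poisson process of unit intensity on $[0,n]\times[0,1]$, whose points $(t,x)$ are read as hashed values $x$, in the order of the times $t$. Let $P,Q,P'$ be independent batches. Given their sizes, the sequences $P$, $PQP$ and $PQP'$ are hashed versions of fixed inputs. Set $\delta=0.11$. For large $n$, each of the three events
\begin{equation}\label{Eq:Three}
\hat\theta(P)<1.5n,\qquad1.5n<\hat\theta(PQP)<2.5n,\qquad\hat\theta(PQP')>2.5n
\end{equation}
fails with probability at most $\delta$.

We couple $P'$ with $P$. Let $\Gamma$ be the set of the points $(t,x)$ such that, during the first reading of $P$, the algorithm would store $x$ if it were presented at time $t$. The points of $P\cap\Gamma$ are those that are actually stored, and they determine $\Gamma$. Between two of them, the set of acceptable values is constant, and the points with other values form an independent Poisson process. Thus, given $P\cap\Gamma$, the process $P\setminus\Gamma$ is Poisson on the complement of $\Gamma$. Take a further independent batch $P''$ and redefine
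\[
P'=(P\setminus\Gamma)\cup(P''\cap\Gamma).
\]
This is a batch, independent of $(P\cap\Gamma,Q)$, and hence of the summary after $PQ$. The law of $\hat\theta(PQP')$ is therefore unchanged.

Call $(t,x)$ \emph{high} if the algorithm, started from the stored value $x$ and fed with the part of a fresh batch after time $t$, answers more than $2n$ with probability at least $1/2$. By the Markov property and \eqref{Eq:Three}, the first reading of $P$ stores a high point with probability at most $2\delta$. In the same way, the reading of $P'$ after $PQ$ stores a point that is not high with probability at most $2\delta$.

Let $\tau$ be the time of the first high point of $P\cap\Gamma$, with $\tau=\infty$ if there is none. The set of the high points of $\Gamma$ with $t\leq\tau$ is predictable, so its expected area equals the expected number of points of $P$ in it, which is $\P(\tau<\infty)\leq2\delta$. It follows that $P''\cap\Gamma$ contains a high point with probability at most $2\delta+\P(\tau<\infty)\leq4\delta$.

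Consequently, with probability at least $1-6\delta$, no point of $\Gamma$ is stored while $P'$ is read after $PQ$. On this event, consider the second reading of $P$ in $PQP$. If it stores no point of $\Gamma$, it ends as the reading of $P'$ does, since $P$ and $P'$ agree outside $\Gamma$. If it stores a point of $P\cap\Gamma$, it is then in the same state, at the same position, as the first reading of $P$, and it ends as that reading did. In both cases
\[
\hat\theta(PQP)\in\{\hat\theta(P),\hat\theta(PQP')\},
\]
so one of the events \eqref{Eq:Three} fails. We obtain $1-6\delta\leq3\delta$, which is false.
\end{proof}

\end{document}
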